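# A Short Convergence Proof for Power Series Based Distributed Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the convergence theorem of Shashank, Bapat and Chakraborty for the distributed hard thresholding algorithm DiPSIHT. The setting is theirs: a $K$-sparse signal, convex combination weights, local restricted isometry constants $\delta_{3K}<(\sqrt5-1)/2$, and a spectral condition on each power series. No constant is weakened. The proof measures the error on and off the true support. Hard thresholding obeys a linear inequality in these two quantities, and one completed square then replaces the optimization argument behind the golden ratio bound. For $\delta_{2K}<1$, the same inequality gives the error recursion of the pursuit variant DiPSHTP, with $\sqrt5$ in place of $(3+\sqrt5)/2$. An auxiliary spectral norm assertion in the original DiPSHTP theorem is shown to be false, and the error bounds are proved without it.**

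***Index Terms*—Compressed sensing, diffusion networks, golden ratio, hard thresholding, restricted isometry constant (RIC).**

## I. Introduction

Suppose that each of $L$ networked nodes observes the same $K$-sparse vector $\mathbf x\in\mathbb C^N$ through its own matrix $\mathbf A_v\in\mathbb C^{m_v\times N}$ and with its own noise $\mathbf e_v$:

$$\mathbf y_v=\mathbf A_v\mathbf x+\mathbf e_v,\qquad v=1,\dots,L. \tag{1}$$

To recover $\mathbf x$, Shashank, Bapat and Chakraborty [1] introduced DiPSIHT and DiPSHTP. These descendants of iterative hard thresholding (IHT) [2] and hard thresholding pursuit (HTP) [3] join the power series update of [4] to the diffusion scheme of [5]. The main result of [1], its Theorem 1, establishes convergence of DiPSIHT when the local RICs of order $3K$ are below $1/\eta$, where $\eta=(1+\sqrt5)/2$, and the power series are suitably scaled. Its Theorem 2 treats DiPSHTP. The analysis imports five lemmas.

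The deepest of these says that hard thresholding enlarges the error by a factor of at most $\eta$. This constant appears in the IHT analysis of Wang et al. [6]. Shen and Li [7] proved the tight bound by splitting the indices into four blocks, minimizing a quadratic form, and solving a quadratic inequality. Recent work such as [8] still imports their result. The most direct derivation known to us is that of Zhao and Luo [9, Lemmas 2.1 and 2.2]. It expands a best approximation inequality over three blocks, solves a quadratic inequality, separates two cases, and maximizes a rational function by calculus. The bound for the pursuit step takes a further quadratic inequality [9, Lemmas 3.1 and 3.2].

The blocks in [7] and [9] depend on the vector being thresholded. We track only two, the support of $\mathbf x$ and its complement, which are the same at every node and every iteration. This leads to the following contributions:

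(i) Theorem 1 of [1] is proved from the definition of the RIC. Thresholding is handled by the triangle inequality and one completed square, with no cases, root finding or optimization.

(ii) The thresholding inequality is linear in two convex functions, so it passes through the network average. For $\delta_{2K}<1$, this gives the DiPSHTP recursion with $\sqrt5$ instead of $\eta^2$. The pursuit step is handled by linearity of least squares.

(iii) Both proofs in [1] use $\|\mathbf M\|_{2\to2}\le\|\mathbf M\|_\infty$, which fails for general matrices. We avoid this step. For doubly stochastic weights, the spectral norm conclusion drawn from it is proved for DiPSIHT and disproved for DiPSHTP.

Several ingredients are borrowed, although all are proved below. Comparing discarded with retained entries, and using the normal equations in the pursuit step, come from Foucart [3]. Our Lemma 1 is a variant of [9, Lemma 2.1] with the blocks regrouped. Splitting along the true support is familiar from $\ell_1$ recovery [10]. Lemma 2 combines two estimates of [4] and is proved by the standard eigenvalue argument. The outline of bounding each node's error and iterating a vector inequality is that of [5] and [1].

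## II. Problem Setup and Algorithms

### A. Notations

For $T\subseteq\{1,\dots,N\}$, we write $\overline T$ for the complement, $\mathbf z_T$ for the subvector indexed by $T$, and $\mathbf A_T$ for the corresponding column submatrix. The Euclidean norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_{2\to2}$, and the largest absolute row sum is $\|\cdot\|_\infty$. The symbol $\preceq$ compares vectors entrywise.

The operator $\mathcal H_K$, $1\le K\le N$, keeps $K$ entries of largest modulus and zeroes the others, with ties broken arbitrarily. The minimizer of $\|\mathbf y-\mathbf A\mathbf z\|$ over vectors supported in $T$ is $\mathrm{PS}(\mathbf y,\mathbf A,T)$. Throughout, $S=\operatorname{supp}(\mathbf x)$ and $|S|\le K$.

### B. Network and Measurement Models

Node $v$ gives weight $c_{vu}$ to node $u$, where

$$c_{vu}\ge0,\qquad \sum_{u=1}^L c_{vu}=1. \tag{2}$$

Let $\mathbf W$ be the matrix with $(v,u)$ entry $c_{vu}$. It is written $\mathbf C^T$ in the convergence analysis of [1]. That paper takes the weight matrix to be undirected with unit column sums, and uses (2) in its proofs. Without (2), a nonzero $\mathbf x$ would not even be a fixed point of noiseless DiPSIHT. We need unit column sums only for the spectral norm assertion of Theorem 1, and never need symmetry or connectivity.

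Node $v$ also has a power series $q_v$, convergent and positive at the eigenvalues of $\mathbf A_v\mathbf A_v^H$. Hence $\mathbf Q_v:=q_v(\mathbf A_v\mathbf A_v^H)$ is Hermitian positive definite. Its extreme eigenvalues are denoted by $\beta^{(v)}_{\min}$ and $\beta^{(v)}_{\max}$.

### C. The DiPSIHT and DiPSHTP Algorithms

Both algorithms start from $\mathbf x_v^0=\mathbf 0$. In iteration $n+1$, every node $u$ forms

$$\mathbf z_u=\mathbf x_u^n+\mathbf A_u^H\mathbf Q_u(\mathbf y_u-\mathbf A_u\mathbf x_u^n), \tag{3}$$

and the network continues as in Table I. All iterates are $K$-sparse. We write $h_v^n:=\|\mathbf x_v^n-\mathbf x\|$.

**TABLE I. The steps that follow (3)**

| Step | DiPSIHT | DiPSHTP |
|---|---|---|
| Local thresholding | none | $\boldsymbol\psi_u=\mathcal H_K(\mathbf z_u)$ |
| Diffusion | $\mathbf w_v=\sum_u c_{vu}\mathbf z_u$ | $\mathbf w_v=\sum_u c_{vu}\boldsymbol\psi_u$ |
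| Thresholding | $\mathbf x_v^{n+1}=\mathcal H_K(\mathbf w_v)$ | $\boldsymbol\phi_v=\mathcal H_K(\mathbf w_v)$ |
| Pursuit | none | $\mathbf x_v^{n+1}=\mathrm{PS}(\mathbf y_v,\mathbf A_v,\operatorname{supp}\boldsymbol\phi_v)$ |

## III. Preliminaries

**Definition 1** (RIC, see [10]). *The constant $\delta_s^{(v)}$ is the least $\delta\ge0$ for which every $s$-sparse $\mathbf p$ satisfies*

$$(1-\delta)\|\mathbf p\|^2\le\|\mathbf A_v\mathbf p\|^2\le(1+\delta)\|\mathbf p\|^2 .$$

We measure the error of a vector $\mathbf z$ on and off the true support by

$$a(\mathbf z):=\|(\mathbf z-\mathbf x)_S\|,\qquad b(\mathbf z):=\|\mathbf z_{\overline S}\|.$$

Both functions are convex, and $\|\mathbf z-\mathbf x\|^2=a(\mathbf z)^2+b(\mathbf z)^2$. The first lemma records that what thresholding deletes inside $S$ is no larger than what it keeps outside $S$.

**Lemma 1.** *Let $\hat{\mathbf z}=\mathcal H_K(\mathbf z)$, and let $T$ be the set of $K$ retained indices. Then*

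$$a(\hat{\mathbf z})\le a(\mathbf z)+b(\hat{\mathbf z}), \tag{4}$$

$$a(\mathbf z)^2+b(\hat{\mathbf z})^2=\|(\mathbf z-\mathbf x)_{S\cup T}\|^2. \tag{5}$$

*Proof.* The choice of $T$ gives $\|\mathbf z_S\|^2\le\|\mathbf z_T\|^2$. Cancelling the common entries,

$$\|(\hat{\mathbf z}-\mathbf z)_S\|=\|\mathbf z_{S\setminus T}\|\le\|\mathbf z_{T\setminus S}\|=b(\hat{\mathbf z}).$$

Now (4) is the triangle inequality, and (5) holds because $\mathbf x$ vanishes on $T\setminus S$. ∎

The local update (3) is controlled by the constants

$$\omega_u:=\max\Big\{1-(1-\delta_{3K}^{(u)})\beta_{\min}^{(u)},\ (1+\delta_{3K}^{(u)})\beta_{\max}^{(u)}-1\Big\},\qquad
\varepsilon_u:=\beta_{\max}^{(u)}\sqrt{1+\delta_{2K}^{(u)}}\,\|\mathbf e_u\|.$$

**Lemma 2.** *For every node $u$ and every index set $T$ with $|T|\le K$,*

$$\|(\mathbf z_u-\mathbf x)_{S\cup T}\|\le\omega_uh_u^n+\varepsilon_u. \tag{6}$$

*Proof.* Drop the node index. Put $U=S\cup T$ and $V=U\cup\operatorname{supp}(\mathbf x^n)$, so that $|U|\le2K$ and $|V|\le3K$. By (1) and (3),

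$$\mathbf z-\mathbf x=(\mathbf I-\mathbf A^H\mathbf Q\mathbf A)(\mathbf x^n-\mathbf x)+\mathbf A^H\mathbf Q\mathbf e .$$

Since $V$ contains both $U$ and the support of $\mathbf x^n-\mathbf x$,

$$\|(\mathbf z-\mathbf x)_U\|\le\|\mathbf I-\mathbf A_V^H\mathbf Q\mathbf A_V\|_{2\to2}\,h^n+\|\mathbf A_U\|_{2\to2}\,\|\mathbf Q\mathbf e\|.$$

By Definition 1, the last term is at most $\varepsilon$. Also, for a unit vector $\mathbf p$, the number $(\mathbf A_V\mathbf p)^H\mathbf Q(\mathbf A_V\mathbf p)$ lies between $(1-\delta_{3K})\beta_{\min}$ and $(1+\delta_{3K})\beta_{\max}$. So the Hermitian matrix $\mathbf I-\mathbf A_V^H\mathbf Q\mathbf A_V$ has its eigenvalues in $[-\omega,\omega]$, and its norm is at most $\omega$. ∎

## IV. Convergence Analysis

### A. Notation

Let $\mathbf h^n$ and $\boldsymbol\varepsilon$ be the vectors with entries $h_v^n$ and $\varepsilon_v$. As in [1], set $\boldsymbol\Omega=\operatorname{diag}(\omega_1,\dots,\omega_L)$ and $\mathbf g=\eta\boldsymbol\varepsilon$. The initialization gives $\mathbf h^0=\|\mathbf x\|\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

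### B. DiPSIHT Convergence

**Theorem 1.** *Assume (2), and suppose that every node satisfies $\delta_{3K}^{(v)}<1/\eta$ and*

$$\frac{1-1/\eta}{1-\delta_{3K}^{(v)}}<\beta_{\min}^{(v)}\le\beta_{\max}^{(v)}<\frac{1+1/\eta}{1+\delta_{3K}^{(v)}}. \tag{7}$$

*Put $\mathbf M=\eta\mathbf W\boldsymbol\Omega$ and $\gamma=\eta\max_v\omega_v$. Then the following hold for DiPSIHT.*

*(a) For all $n\ge0$, $\ \mathbf h^{n+1}\preceq\mathbf M\mathbf h^n+\mathbf W\mathbf g$.*

*(b) $\|\mathbf M\|_\infty\le\gamma<1$. If the columns of $\mathbf W$ also sum to one, as in [1], then $\|\mathbf M\|_{2\to2}\le\gamma$ as well.*

*(c) For all $n\ge0$,*

$$\mathbf h^n\preceq\|\mathbf M\|_\infty^n\,\|\mathbf x\|\,\mathbf 1+(\mathbf I-\mathbf M)^{-1}\mathbf W\mathbf g. \tag{8}$$

*In particular, every limit point $\mathbf h$ of $\{\mathbf h^n\}$ satisfies $\mathbf h\preceq(\mathbf I-\mathbf M)^{-1}\mathbf W\mathbf g$, and $\mathbf h^n\to\mathbf 0$ in the absence of noise.*

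This contains every conclusion of [1, Theorem 1]. The network condition $\max_v\sum_uc_{vu}\omega_u<1/\eta$ listed there is automatic by (b), as [1] also observes.

*Proof.* **Step 1.** Fix $v$, and let $T$ be the set retained in $\mathbf x_v^{n+1}=\mathcal H_K(\mathbf w_v)$. Write $a=a(\mathbf w_v)$ and $b=b(\mathbf x_v^{n+1})$. By (4) and $\eta^2=\eta+1$,

$$(h_v^{n+1})^2\le(a+b)^2+b^2=\eta^2(a^2+b^2)-\frac{(\eta a-b)^2}{\eta}\le\eta^2(a^2+b^2).$$

Using (5), (2) and (6) in turn, we obtain

$$h_v^{n+1}\le\eta\,\|(\mathbf w_v-\mathbf x)_{S\cup T}\|\le\eta\sum_uc_{vu}\|(\mathbf z_u-\mathbf x)_{S\cup T}\|\le\eta\sum_uc_{vu}(\omega_uh_u^n+\varepsilon_u).$$

This is (a).

**Step 2.** Clearing denominators in (7) shows that both terms defining $\omega_v$ are below $1/\eta$. Thus $\gamma<1$, and (2) gives $\|\mathbf M\|_\infty\le\gamma$. If the column sums are also one, convexity gives

$$\|\mathbf W\mathbf p\|^2\le\sum_{v}\sum_uc_{vu}|p_u|^2=\|\mathbf p\|^2$$

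for every $\mathbf p$. Hence $\|\mathbf M\|_{2\to2}\le\eta\|\boldsymbol\Omega\|_{2\to2}=\gamma$, which proves (b).

**Step 3.** As $\mathbf M$ is entrywise nonnegative, we may iterate (a):

$$\mathbf h^n\preceq\mathbf M^n\mathbf h^0+\sum_{k=0}^{n-1}\mathbf M^k\mathbf W\mathbf g .$$

Each entry of $\mathbf M^n\mathbf h^0$ is at most $\|\mathbf M\|_\infty^n\|\mathbf x\|$. Since $\|\mathbf M\|_\infty<1$, the sum increases to $(\mathbf I-\mathbf M)^{-1}\mathbf W\mathbf g$. This proves (8), and letting $n\to\infty$ gives the rest of (c). ∎

### C. DiPSHTP Convergence

**Theorem 2.** *Assume (2) and $\delta_{2K}^{(v)}<1$ for all $v$. Take any $\mathbf D=\operatorname{diag}(d_1,\dots,d_L)$ and $\mathbf f=[f_1,\dots,f_L]^T$ with*

$$d_v\ge\frac{\sqrt5}{\sqrt{1-(\delta_{2K}^{(v)})^2}},\qquad f_v\ge\frac{\|\mathbf e_v\|}{\sqrt{1-\delta_K^{(v)}}}. \tag{9}$$

*Put $\mathbf M=\mathbf D\mathbf W\boldsymbol\Omega$ and $\mathbf r=\mathbf D\mathbf W\boldsymbol\varepsilon+\mathbf f$. Then the DiPSHTP errors satisfy*

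$$\mathbf h^{n+1}\preceq\mathbf M\mathbf h^n+\mathbf r. \tag{10}$$

*Suppose also that $\|\mathbf M\|_\infty=\max_vd_v\sum_uc_{vu}\omega_u<1$, for which $(\max_vd_v)(\max_u\omega_u)<1$ suffices. Then*

$$\mathbf h^n\preceq\|\mathbf M\|_\infty^n\,\|\mathbf x\|\,\mathbf 1+(\mathbf I-\mathbf M)^{-1}\mathbf r. \tag{11}$$

*In that case every limit point satisfies $\mathbf h\preceq(\mathbf I-\mathbf M)^{-1}\mathbf r$, and $\mathbf h^n\to\mathbf 0$ in the absence of noise.*

The error bounds of [1, Theorem 2] are the case

$$d_v=\frac{\eta^2}{\sqrt{1-(\delta_{2K}^{(v)})^2}},\qquad f_v=\frac{\sqrt{1+\delta_K^{(v)}}}{1-\delta_{2K}^{(v)}}\,\|\mathbf e_v\|. \tag{12}$$

These values satisfy (9), because $\eta^2>\sqrt5$ and $1-\delta_{2K}\le1-\delta_K\le\sqrt{1-\delta_K}$. The further assertion of [1] that $\|\mathbf M\|_{2\to2}<1$ is false in general (Example 1). However, $\|\mathbf M\|_\infty<1$ does force the spectral radius below one, which is the meaning of stability in [5].

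*Proof.* Fix $v$ and put $T=\operatorname{supp}(\boldsymbol\phi_v)$.

**Stage A (support selection).** The vector $\boldsymbol\phi_v$ vanishes off $T$, so $\|\mathbf x_{\overline T}\|\le a(\boldsymbol\phi_v)$. Also $b(\boldsymbol\phi_v)\le b(\mathbf w_v)$. Applying (4), then convexity of $a+b$, then (4) again,

$$\begin{aligned}
\|\mathbf x_{\overline T}\|&\le a(\mathbf w_v)+b(\mathbf w_v)\\
&\le\sum_uc_{vu}\big[a(\boldsymbol\psi_u)+b(\boldsymbol\psi_u)\big]\\
&\le\sum_uc_{vu}\big[a(\mathbf z_u)+2b(\boldsymbol\psi_u)\big]\\
&\le\sqrt5\,\sum_uc_{vu}(\omega_uh_u^n+\varepsilon_u).
\end{aligned} \tag{13}$$

The last line uses $a+2b\le\sqrt5\sqrt{a^2+b^2}$, followed by (5) and (6) at node $u$.

**Stage B (pursuit).** Drop the index $v$ from $\mathbf A$, $\mathbf e$ and the RICs. Since $\delta_K<1$, the matrix $\mathbf A_T$ is injective and $\mathrm{PS}(\cdot,\mathbf A,T)$ is linear. Therefore $\mathbf x_v^{n+1}-\mathbf x=\mathbf p+\mathbf s$, where

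$$\mathbf p=\mathrm{PS}(\mathbf A\mathbf x,\mathbf A,T)-\mathbf x,\qquad\mathbf s=\mathrm{PS}(\mathbf e,\mathbf A,T).$$

The vector $\mathbf p$ is supported in $U=S\cup T$, and the normal equations read $(\mathbf A^H\mathbf A\mathbf p)_T=\mathbf 0$. Hence

$$\|\mathbf p_T\|=\|(\mathbf p-\mathbf A^H\mathbf A\mathbf p)_T\|\le\|\mathbf I-\mathbf A_U^H\mathbf A_U\|_{2\to2}\,\|\mathbf p\|\le\delta_{2K}\|\mathbf p\|.$$

Off $T$ we have $\mathbf p=-\mathbf x$, so $(1-\delta_{2K}^2)\|\mathbf p\|^2\le\|\mathbf x_{\overline T}\|^2$.

The vector $\mathbf s$ is $K$-sparse and $\mathbf A\mathbf s$ is an orthogonal projection of $\mathbf e$, so $\sqrt{1-\delta_K}\,\|\mathbf s\|\le\|\mathbf A\mathbf s\|\le\|\mathbf e\|$. Adding the two bounds,

$$h_v^{n+1}\le\frac{\|\mathbf x_{\overline T}\|}{\sqrt{1-\delta_{2K}^2}}+\frac{\|\mathbf e\|}{\sqrt{1-\delta_K}}.$$

With (13) and (9), this gives (10). Step 3 of the previous proof, with $\mathbf r$ in place of $\mathbf W\mathbf g$, gives (11) and the bound on limit points. In the noiseless case, take $\mathbf f=\mathbf 0$. ∎

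## V. Numerical Examples

These examples mark the limits of the statements above. The proofs do not use them.

**Example 1 (the spectral norm assertions).** Let $K=1$, $N=1000$ and $L=2$. Give both nodes a $999\times1000$ matrix $\mathbf A$ whose rows form an orthonormal basis of $\mathbf 1^\perp$. Then $\mathbf A^H\mathbf A=\mathbf I-\mathbf 1\mathbf 1^T/1000$, so $\delta_s=s/1000$. The constant series $q\equiv1$ and $q\equiv1.6$ both satisfy (7), and give $\omega=0.003$ and $\omega=0.6048$ respectively.

For DiPSHTP, take $q_1\equiv1$, $q_2\equiv1.6$ and all weights equal to $1/2$. With $d=d_1=d_2\approx2.618$ from (12), the matrix $\mathbf M$ has rank one, and

$$\|\mathbf M\|_\infty=\frac d2(\omega_1+\omega_2)<0.80,\qquad\|\mathbf M\|_{2\to2}=\frac d{\sqrt2}\sqrt{\omega_1^2+\omega_2^2}>1.11 .$$

Every hypothesis of [1, Theorem 2] holds, with symmetric weights, yet its spectral norm assertion fails.

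For DiPSIHT, take $q_1=q_2\equiv1.6$ and let both rows of $\mathbf W$ equal $(0.9,\,0.1)$. Then $\|\eta\mathbf W\boldsymbol\Omega\|_{2\to2}=0.6048\,\eta\sqrt{1.64}>1.25$. So the column sum condition in Theorem 1(b) cannot simply be dropped, although (a) and (c) still apply.

**Example 2 (the constant $\sqrt5$).** For arbitrary vectors $\mathbf z_u$, the argument of Stage A shows that

$$\|\mathbf x_{\overline T}\|\le\sqrt5\,\sum_uc_{vu}\|\mathbf z_u-\mathbf x\|. \tag{14}$$

Take $K=1$, $\mathbf x=\mathbf z_2=(3,0)$, $\mathbf z_1=(2,2)$ and weights $(3/5,\,2/5)$, and break ties in favor of the second index. Then $\boldsymbol\psi_1=(0,2)$, $\mathbf w_v=(6/5,\,6/5)$ and $T=\{2\}$. Both sides of (14) equal $3$, so its constant is optimal. We make no claim that the resulting convergence condition is optimal.
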